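\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Second Neighbor Range Queries Via Nested Sampling]
{A Short Analysis of Second Neighbor Range Queries Via Nested Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $V$ be a homogeneous Poisson process of mean size $n$ on the
$d$-dimensional torus, and let $K>2^d$. A theorem of Baron and Darling
says that after $O(\log n)$ rounds of second neighbor range queries,
the neighbors of each point are a random sample, of mean size $K$ and at
a rate bounded away from zero, of the points in a ball around it.
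We derive its assertions about radii and rates from a single monotone
equation. Its sampling assertion turns out to be false for the original
graph update, and no choice of acceptance probabilities can restore it.
We therefore change the rule by which a point selects the common
neighbor who makes its introductions. With the same radii, number of
rounds, and range of $K$, the sampling assertion then follows from the
triangle inequality. For fixed $d$, a round takes $O(nK^2)$ distance
evaluations on average.
\end{abstract}

\maketitle

{\small \textbf{MSC class: } Primary: 90C35; Secondary: 60G55, 68W20}

\vspace{.25in}
\begin{center}
\emph{Make new friends, but keep the old.}
\end{center}
\hspace{3.5in} --- Traditional song
\vspace{.15in}

\section{$K$-Nearest Neighbor Approximation by Range Queries}

\subsection{Motivation}
The nearest neighbor descent heuristic of Dong, Charikar \& Li
\cite{don} improves a random graph on a data set by repeatedly comparing
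points that share a neighbor. To explain its speed, Baron \& Darling
\cite{bar} introduced a model algorithm, the \emph{second neighbor range
query} (2NRQ), in which a new edge must be shorter than a radius that
shrinks from round to round. Their main theorem
\cite[Theorem 6.4]{bar} concerns a Poisson process on the torus, and
has three parts:
\begin{enumerate}
\item[(a)] the recursion for the radii is uniquely solvable;
\item[(b)] after boundedly many rounds, the ratio of successive radii
lies between two explicit constants in $(0,1)$;
\item[(c)] the final neighbors of a point are a random sample of the
points in range, of mean size $K$, at a rate bounded below
independently of $n$.
\end{enumerate}
An $O(nK^2\log n)$ work bound is deduced in \cite[Corollary 6.5]{bar}.
The argument there combines a formula for the intersection of two balls,
a position-dependent acceptance rule, an induction on the law of the
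graph, and separate estimates in two ranges of radii. We know of no
other proof.

\subsection{Rewiring versus sampling approaches}
Hourani, Moses \& Pandurangan \cite{hou} also turn a random graph into a
geometric one through a sequence of shrinking ranges. They work in the
unit square, with random walks in place of second neighbors, and with
degrees that grow with $n$.

An older approach uses one random ordering of the data, or one nested
family of random subsets, to sample balls at every scale. It appears in
Clarkson \cite{cla}, in the metric skip list of Karger \& Ruhl
\cite{kar}, and in Hildrum, Kubiatowicz \& Rao \cite{hil}. We borrow
this idea. We also borrow the device of finding the points near a new
center in lists kept by older centers, as in Har-Peled \& Mendel
\cite{har}. The friendship relation of Section \ref{s:friends} is a
scale-free Gilbert graph of the kind studied by Hirsch \cite{hir}.
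No novelty is claimed for $O(n\log n)$ complexity as such. For example,
Ding et al.\ \cite{din} attain it for exact $K$-nearest neighbor graphs
when $K$ and the expansion rate are constant.

\subsection{What is proved here}
The theorem of \cite{bar} cannot be proved exactly as printed, because
part (c) is false. The induction behind it
\cite[Proposition 6.3]{bar} treats the edges of the previous graph as
independent. They are independent at the start, but the update does not
keep them so.

We prove (a), (b), and the bound on the rate in (c) for the original
recursion. We prove the rest of (c) for a modified update, based on the
following rule:
\begin{center}
\textit{Ask for introductions from one old friend whose ball contains
your own.}
\end{center}
The radii, rates, and number of rounds are those of \cite{bar}, and every
$K>2^d$ is allowed. The proof uses no intersection volumes, no
position-dependent acceptance rule, and no induction on distributions,
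and it treats both ranges of radii at once.

\subsection{Outline of the paper}
Section \ref{s:setup} recalls the model and its parameters.
Section \ref{s:failure} shows why the update has to change.
Section \ref{s:nested}, which does not depend on Section
\ref{s:failure}, contains the new update, the theorem, and the work
bound.

\section{Second Neighbor Range Query on the Torus}\label{s:setup}

\subsection{The Poisson process}
Give the torus $T^d=(\R/2\Z)^d$ the $\ell_\infty$ metric $\rho$. For
$r\le1$, the closed ball $B_r(v)$ occupies a fraction $r^d$ of the total
volume $2^d$. Let $V$ be a homogeneous Poisson process on $T^d$ with
$\E|V|=n$. Statements about given points of $V$ refer, as usual, to the
process with those points adjoined.

Besides the elementary marking and thinning properties, we use only the
Mecke formula \cite[Theorems 4.1 and 4.4]{las}. For a Poisson process
$\eta$ with finite non-atomic intensity $\Lambda$, and measurable
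$f\ge0$, it states that
\[
\E\sum_{x_1,\dots,x_k\in\eta\text{ distinct}}
f\bigl(x_1,\dots,x_k,\eta\setminus\{x_1,\dots,x_k\}\bigr)
=\int\E f(x_1,\dots,x_k,\eta)\,d\Lambda^k .
\]

\subsection{The sampling property}
Put $\theta(r):=K/(nr^d)$. Round $t$ has a radius $r_t$, with $r_0=1$,
and a rate $\theta_t:=\theta(r_t)<1$.

\begin{defn}
An undirected random graph $(V,E_t)$ has the \textbf{sampling property}
if, given $V$, the neighbor set of each $v$ is a subset of
$(V\setminus\{v\})\cap B_{r_t}(v)$ containing each element independently
with probability $\theta_t$. It is \textbf{ideal} if, given $V$, all
pairs at distance at most $r_t$ are joined independently with
probability $\theta_t$, and no other pairs are joined.
\end{defn}

An ideal graph has the sampling property. Under the sampling property,
the degree of $v$ is Poisson with mean $nr_t^d\theta_t=K$. The initial
graph $E_0$ joins all pairs independently with probability $K/n$, and so
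is ideal.

\subsection{The original update}\label{s:original}
The radii are defined by $r_t<r_{t-1}$ and
\begin{equation}\label{e:update}
\frac{n\,\theta_{t-1}^2\,g_t}{2^d}=-\log(1-\theta_t),
\qquad g_t:=\bigl(\min\{1,\,2r_{t-1}-r_t\}\bigr)^d .
\end{equation}
The two values of the minimum give the two update formulas (15) and (16)
of \cite{bar}.

In round $t$ of 2NRQ, each two-edge path $(v,w,v')$ in $E_{t-1}$ with
$\rho(v,v')\le r_t$ undergoes an independent trial. The success
probability is $g_t/\nu$, where $\nu\ge g_t$ is the volume of
$B_{r_{t-1}}(v)\cap B_{r_{t-1}}(v')$. The graph $E_t$ consists of the
pairs $vv'$ with at least one success.\footnote{In \cite{bar}, $g_t$ is
given as the minimum of $\nu$. For large radii it is only a lower bound:
when $t=1$ we have $g_1=1$ and $\nu=2^d$. Using the true minimum in the
trials can only enlarge each $E_t$, so both results of Section
\ref{s:failure} hold under either convention.}

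If $E_{t-1}$ is ideal, the number of successes for a pair in range is
Poisson, with mean the left side of \eqref{e:update}. The pair is then
joined with probability $\theta_t$, and the mean degree is $K$. This
calculation from \cite{bar} explains the recursion. It cannot be
iterated, since $E_t$ is not ideal.

\subsection{Parameters}
Assume $K>2^d$, and choose $\beta\in(1,K/2^d)$. The function
$-u^{-1}\log(1-u)=1+u/2+u^2/3+\cdots$ increases from $1$ to $\infty$ on
$(0,1)$. Let $\alpha$ be the point where it equals $\beta$. Set
\[
\phi(u):=2\left(\frac{-\log(1-u)}{Ku}\right)^{1/d},\qquad
\phi_0:=\phi(0+)=2K^{-1/d},\qquad
\phi_*:=\phi(\alpha)=2(\beta/K)^{1/d}.
\]
Then $\phi_0<\phi_*<1$. The scaling parameters of \cite{bar} are
\[
\gamma:=1-\sqrt{1-\phi_0},\qquad \gamma_*:=1-\sqrt{1-\phi_*}.
\]
They are the points of $(0,1)$ at which the increasing function $y(2-y)$
takes the values $\phi_0$ and $\phi_*$. In particular
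$K^{-1/d}<\gamma<\gamma_*<\phi_*$. Finally, let $t'$ be the least
positive integer with $\phi_*^{2^{t'}}\le\gamma_*$. It depends only on
$K$, $\beta$, and $d$.

\section{Failure of the Sampling Property for 2NRQ}\label{s:failure}

\subsection{Too many isolated points}

\begin{prop}\label{p:isolated}
Suppose $r_t<1$, and every edge of $E_t$ joins two points in the same
component of $E_0$. Then $E_t$ does not have the sampling property.
\end{prop}

\textbf{Remark: } This applies to every round $t\ge1$ of 2NRQ, whatever
the radii and acceptance probabilities. Any repair must let points meet
outside their components in $E_0$.

\begin{proof}
Under the sampling property, $v$ would be isolated in $E_t$ with
probability $e^{-K}$. It is isolated in $E_t$ whenever it is isolated in
$E_0$, which already has probability $e^{-K}$. It would also be isolated
in $E_t$ whenever its component in $E_0$ is a single edge longer than
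$r_t$. This is a disjoint event of positive probability.
\end{proof}

\subsection{Too many edges}
Reading part (c) as a statement about averages does not save it.

\begin{prop}\label{p:mean}
Fix $d$ and $K>2^d$. Under the original update, the degree $D$ of $v$ in
$E_2$ satisfies $\liminf_{n\to\infty}\E D>K$.
\end{prop}

\textbf{Remark: } By Theorem \ref{t:main}(a,b), for large $n$ the radii
$r_1>\gamma$ and $r_2>\gamma^2$ exist, so $\theta_2\to0$. They do not
depend on $\beta$. For large $n$ we may therefore choose $\beta$ so that
$\alpha=\theta_2$, and then $E_2$ is the final graph described in
\cite[Theorem 6.4(c)]{bar}.

\begin{proof}
Let $N$ count the paths $(v,x,w,x',v')$ in $E_0$, on five distinct
points, for which the trials of $(v,x,w)$ and $(w,x',v')$ succeed in
round 1 and that of $(v,w,v')$ succeeds in round 2. Apply the Mecke
formula and \eqref{e:update}. For $w\in B_{r_1}(v)\cap B_{r_1}(v')$, the
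integrals over $x$ and $x'$ each give $-\log(1-\theta_1)\ge\theta_1$.
For $v'\in B_{r_2}(v)$, the integral over $w$ is then at least
$n\theta_1^2g_2/2^d\ge\theta_2$. Hence $\E N\ge nr_2^d\theta_2=K$.

Let $M$ count the pairs of distinct such paths with the same endpoint.
Their union has $k\le8$ vertices, including $v$, and at least $k$ edges.
Each of the finitely many shapes contributes at most $n^{k-1}(K/n)^k$,
so $\E M=O(1/n)$.

Let $A$ be the event that the component of $v$ in $E_0$ is a star with
center $x$ and three leaves $v,w,v'$, and that the trials of $(v,x,w)$,
$(w,x,v')$, and then $(v,w,v')$ succeed. The probability of such a star
tends to $K^3e^{-4K}/2$. Given the star, $w$ and $v'$ are independent
uniform points. If both lie within $\gamma^2/2$ of $v$, then all three
pairs are in range, and each trial succeeds with probability at least
$(\gamma/2)^d$. Thus $\liminf\Pr[A]>0$.

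Always $D\ge N-M$, while on $A$ we have $N=M=0$ and $D\ge1$. Therefore
$\E D\ge K-O(1/n)+\Pr[A]$.
\end{proof}

\section{Nested Range Query on a Homogeneous Poisson Process}
\label{s:nested}

\subsection{Friends and brokers}\label{s:friends}
Give the points $w\in V$ independent uniform marks $U_w\in(0,1)$. Define
the \textbf{reach} $R_w$ and the \textbf{cofriend list} $C(w)$ by
\[
\theta(R_w)=U_w,\qquad C(w):=V\cap B_{R_w}(w),
\]
and call $w$ a \textbf{friend} of the other members of $C(w)$. The points
of reach at least $r_t$ are a sample of $V$ at rate $\theta_t$, and these
samples are nested.

\begin{defn}
Let $v\in V$ and $r,s\in(0,1]$. An $(r,s)$-\textbf{broker} for $v$ is a
point $b\in V\setminus\{v\}$ with
\[
s\le R_b<1,\qquad \rho(v,b)+r\le R_b .
\]
The \textbf{candidate list} $L(v,r,s)$ is $C(b)$ for the broker $b$ of
least reach, or $V$ if there is no broker.
\end{defn}

A broker is a friend of $v$, and the points it introduces are second
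neighbors of $v$. The triangle inequality gives
\begin{equation}\label{e:cover}
L(v,r,s)\supseteq V\cap B_r(v).
\end{equation}
Suppose $C(b)$ has been stored, with the distances from $b$ to its
members, for every $b$ with $s\le R_b<1$. Then $v$ can find $L(v,r,s)$ by
looking through its stored friends, without evaluating any new distance.

\subsection{Nested graph update}
The graph $E_0$ and the radii \eqref{e:update} are as before. Round
$t\ge1$ has two steps, each of which the points carry out in parallel.
\begin{enumerate}
\item[1.] Each $w$ with $r_t\le R_w<r_{t-1}$ measures its distance to the
members of $L(w,R_w,r_{t-1})$, and stores those within distance $R_w$.
\item[2.] Each $v$ selects every $v'\in L(v,r_t,r_t)$ with $U_{v'}>U_v$
independently with probability $\theta_t$. It measures its distance to
the selected points, and puts $vv'$ in $E_t$ if $\rho(v,v')\le r_t$.
\end{enumerate}
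By \eqref{e:cover}, Step 1 stores exactly $C(w)$. So each step uses only
lists that are already stored.

\subsection{The nested range query completes in $O(\log n)$ rounds}

\begin{thm}[Poisson process on the $d$-dimensional torus]\label{t:main}
Let $K>2^d$, $\beta\in(1,K/2^d)$, and $n\ge K/\alpha$.
\begin{enumerate}
\item[(a)] Whenever $\theta_{t-1}\le\alpha$, equation \eqref{e:update}
has exactly one solution $r_t<r_{t-1}$. The number of rounds
$\tau:=\max\{t:\theta_t\le\alpha\}$ is finite.
\item[(b)] We have $r_t/r_{t-1}>\gamma$ for $1\le t\le\tau+1$, and
$r_t/r_{t-1}\le\gamma_*$ for $t'<t\le\tau$.
\item[(c)] The final rate satisfies $\theta_\tau>\alpha\gamma^d$. Under
the nested update, $E_t$ is ideal for every $t\le\tau$. In particular,
the neighbors of each $v$ in $E_\tau$ are a random sample of
$(V\setminus\{v\})\cap B_{r_\tau}(v)$, at a rate exceeding
$\alpha\gamma^d$, with mean size $K$.
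\end{enumerate}
\end{thm}

\textbf{Remark: } The condition $n\ge K/\alpha$ says that
$\theta_0\le\alpha$, without which $\tau$ is undefined. The statement in
\cite{bar} also claims that $n>K/(\alpha2^d)$ forces $\tau>t'$. This
fails at $n=K/\alpha$, where $\tau=0$, and we do not need it. By (b),
$\tau>t'$ does hold once $n\ge K\gamma^{-d(t'+1)}/\alpha$.

\begin{proof}
Suppose $\theta_{t-1}\le\alpha$, and write $y=r_t/r_{t-1}$, so that
$\theta_t=\theta_{t-1}y^{-d}$. After division by $K\theta_t/2^d$ and
extraction of $d$th roots, \eqref{e:update} reads
\begin{equation}\label{e:key}
\min\{\,y/r_{t-1},\;y(2-y)\,\}=\phi(\theta_{t-1}y^{-d}).
\end{equation}
On the interval $\theta_{t-1}^{1/d}<y\le1$, both sides are continuous.
The left side increases to $1$, and the right side decreases from
$\infty$ to $\phi(\theta_{t-1})\le\phi_*<1$. So there is exactly one
root, and it is less than $1$.

At the root, $y(2-y)\ge\phi(\theta_t)>\phi_0$, so $y>\gamma$. If also
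$\theta_t\le\alpha$, then one of the two terms in the minimum is at most
$\phi_*$. With $z_t:=\phi_*r_t$, this says
\begin{equation}\label{e:ratio}
y\le\max\{z_{t-1},\gamma_*\}\le\phi_*<1 .
\end{equation}
Hence $\tau$ is finite, which proves (a).

For $t\le\tau$ we have $z_t=yz_{t-1}\le\max\{z_{t-1}^2,\gamma_*\}$, and so
$z_t\le\max\{\phi_*^{2^t},\gamma_*\}$. Thus \eqref{e:ratio} gives
$y\le\gamma_*$ for $t'<t\le\tau$, which proves (b).

For (c), the lower bound in (b) gives
$\theta_\tau>\gamma^d\theta_{\tau+1}>\alpha\gamma^d$. Now condition on
$V$ and the marks. By \eqref{e:cover}, every pair at distance at most
$r_t$ is considered exactly once in Step 2, by the endpoint with the
smaller mark. It is joined with probability $\theta_t$, independently of
all other pairs, and no longer pair is joined. So $E_t$ is ideal.
\end{proof}

\subsection{Work estimates}
Distances are never evaluated twice by the same point, so a list
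$L(v,r,s)$ costs nothing for $v$ itself or for the chosen broker. Let
$\ell(v,r,s)$ be the number of its other members.

\begin{lem}\label{l:list}
Fix $v$, its mark, and $r,s\in(0,1]$ with $\theta(s)\le1$. Put
$a:=\max\{2r,s\}$. Then $\E\,\ell(v,r,s)\le4na^d$.
\end{lem}

\textbf{Remark: } On average $K/2^d$ points of reach at least $R$ lie
within distance $R/2$ of $v$. The hypothesis $K>2^d$ thus supplies
potential brokers at every scale.

\begin{proof}
The list consists of the points in a ball of radius $S$, where $S$ is the
least reach of a broker, or $1$ if there is none. Deleting a point
counted by $\ell$ does not change this ball. So the Mecke formula gives
$\E\,\ell\le n\,\E S^d$.

Since $U_b=K/(nR_b^d)$, the values $x=R_b^d$ have intensity
$Kx^{-2}\,dx$ on $(K/n,\infty)$, and the positions are uniform. Let
$z\ge1$ satisfy $za^d<1$. The number of brokers with
$a^d\le R_b^d\le za^d$ is Poisson, with mean
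\[
\int_{a^d}^{za^d}(x^{1/d}-r)^d\,\frac{K\,dx}{x^2}
\;\ge\;\int_1^z\bigl(2-y^{-1/d}\bigr)^d\,\frac{dy}{y}
\;\ge\;\int_1^z\Bigl(2-\frac1y\Bigr)\frac{dy}{y}
\;\ge\;2\log z-1 .
\]
The first inequality uses $x=ya^d$, $r\le a/2$, and $K>2^d$. The second
is the convexity bound $(2-c)^d+c^d\ge2$ for $0\le c\le1$. Hence
$\Pr[S^d>za^d]\le e/z^2$. This also holds when $za^d\ge1$, because
$S\le1$. Integrating over $z$ gives $\E S^d\le(1+e)a^d<4a^d$.
\end{proof}

\begin{cor}[Work of the nested range query]\label{c:work}
Under the hypotheses of Theorem \ref{t:main}, the mean number of distance
evaluations in all $\tau$ rounds is at most
\[
4(d+2)\,nK^2\left(t'+\frac{\log(n\alpha/K)}{d\log(1/\gamma_*)}\right).
\]
\end{cor}

\textbf{Remark: } This is the form of the bound in
\cite[Corollary 6.5]{bar}, where the constant factor is unspecified. Ours
grows linearly with $d$. The proof shows that it can be replaced by $12$
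when $K\ge2^d\log K$.

\begin{proof}
If $\tau>t'$, then Theorem \ref{t:main}(b) gives
$K/(n\alpha)\le r_\tau^d\le\gamma_*^{d(\tau-t')}$. So in all cases $\tau$
is at most the expression in large parentheses.

Fix $t\le\tau$, and put $q:=\theta_t/\theta_{t-1}<\gamma^{-d}<K$. Step 1
concerns the points with marks $u\in(\theta_{t-1},\theta_t]$, whose
reaches satisfy $R^d=K/(nu)$. By the Mecke formula and Lemma
\ref{l:list}, its mean cost is at most
\[
n\int_{\theta_{t-1}}^{\theta_t}4n\Bigl(\frac{2^dK}{nu}+r_{t-1}^d\Bigr)du
=4nK\bigl(2^d\log q+q-1\bigr)\le4(d+1)nK^2 .
\]
Here we used $\log K\le d+(K/2^d-1)\le dK/2^d$. The mean cost of Step 2
is at most $n\theta_t\cdot4n(2r_t)^d=4\cdot2^dnK<4nK^2$.
\end{proof}

\section{Conclusions and Future Work}

The schedule of radii proposed by Baron and Darling is governed by the
single equation \eqref{e:key}. Second neighbor queries can follow that
schedule with exactly the sampling property they intended. The edges of
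$E_t$ stay independent because they are never used to make
introductions, a task left to the cofriend lists. The price is that each
point stores $K\log(\theta_\tau/\theta_0)$ old friends on average, and
that a point with no broker must consult all of $V$. The latter cost is
included in Corollary \ref{c:work}.

Two questions about the original update are not settled here. Is each
pair in range joined in $E_\tau$ with probability bounded below
independently of $n$? Does the excess degree found in Proposition
\ref{p:mean} grow enough in later rounds to spoil the $O(n\log n)$ work
bound?

\end{document}
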